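\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\def\trace{\mathop{\mathrm{trace}}}
\def\md{M_D}
\def\moff{M_{\mathrm{off}}}
\newtheorem{example}{Example}

\begin{document}
\title{Deflated Determinant Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expansion of Ipsen and Lee approximates $\det(I+A)$, for a complex matrix $A$ of order $n$, from the traces of $A,\ldots,A^m$. It needs a spectral radius $\rho<1$, and its error bound is proportional to $n\rho^m$. Approximations from the same traces are constructed for which the $k$ largest eigenvalues $\lambda_1,\ldots,\lambda_k$ may be any complex numbers other than $-1$, and need not be known. If the other eigenvalues have magnitude at most $r<1$, and $m$ exceeds an $r$-dependent multiple of $1+k+\ln n$, then the relative error is at most
$$\frac{n}{m+1}\,r^{m+1-k}\prod_{j=1}^k\frac{r+|\lambda_j|}{|1+\lambda_j|}$$
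times a constant that depends only on $k$ and $r$.

A matching lower bound is proved for fixed outlying eigenvalues, $n>m+k$, and $m$ large compared to $\ln n$. Where the upper bound is below one, no method based on these traces alone can improve it by more than a factor depending on $k$ and $r$.
\end{abstract}

\section{Introduction}\label{s_intro}
We approximate the determinant of a complex matrix from a few traces, and bound the error without restricting the spectral radius.

The starting point is the zone determinant expansion of Ipsen and Lee \cite{IL}, which was designed for sparse non-Hermitian matrices whose determinant is needed together with its phase. Let $M=\md+\moff$ be of order $n$ with $\md$ non-singular, and set $A\equiv\md^{-1}\moff$ and $t_p\equiv\trace(A^p)$. If $A$ has spectral radius $\rho<1$ then \cite[Theorem 2.6]{IL}
\begin{equation}\label{e_il}
|\ln(\det(M))-\delta_m|\leq -n\ln(1-\rho)\,\rho^m,\qquad
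\delta_m\equiv\ln(\det(\md))+\sum_{p=1}^m\frac{(-1)^{p-1}}{p}\,t_p,
\end{equation}
with a corresponding relative bound for $\Delta_m\equiv e^{\delta_m}$. A single eigenvalue near the unit circle slows this expansion down, and a single eigenvalue outside makes it diverge.

The bound $n\rho^{m+1}/((m+1)(1-\rho))$ from \cite{BP}, \cite[Lemma 2.2.1]{Bar} has the same limitation. Chebyshev expansions \cite{HMS} need an enclosure for the whole spectrum. Gaussian quadrature \cite{BG}, deflated Lanczos quadrature \cite{MTK} and the trace estimators in \cite{Sao} assume positive-definiteness, and the method in \cite{BEM} assumes a Hermitian or Hurwitz stable matrix. The closest earlier methods that tolerate $k$ outlying eigenvalues at unknown complex locations are the Plemelj-Smithies series \cite{Sim} and analytic continuation along curves \cite{EM}. Their bounds can require a number of traces that is a power of $n$, or exponential in $k$, respectively.

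We write $\det(I+zA)=e^{h(z)}F(z)$ and truncate the Taylor series of $F$. The function $h$ is extracted from a Pad\'e approximation in such a way that $F$ is nearly a polynomial of degree at most $k$. This gives approximations $\Delta_{m,k}$ from $t_1,\ldots,t_m$, with $\Delta_{m,0}=\Delta_m$. Suppose that $M$ is non-singular, and that all eigenvalues of $A$ except for the $k$ largest, $\lambda_1,\ldots,\lambda_k$, have magnitude at most a given $r<1$. With $c\equiv 200/(1-r)$ we prove that
\begin{equation}\label{e_main}
\frac{|\det(M)-\Delta_{m,k}|}{|\det(M)|}\leq
c^{2k+1}\,\frac{n}{m+1}\,r^{m+1-k}\prod_{j=1}^k\frac{r+|\lambda_j|}{|1+\lambda_j|}
\end{equation}
as soon as $m\geq 2k+3\ln(nc^{2k+1})/(1-r)$. Thus $r$ replaces $\rho$ in both the hypothesis and the rate of (\ref{e_il}). The outlying eigenvalues may be arbitrarily large, clustered or defective.

\subsection*{Overview}
The approximations are constructed in \S\ref{s_main}, first for a single threshold between large and small eigenvalues (\S\ref{s_single}). A median over several thresholds gives the main result, Theorem \ref{t_main}, as well as (\ref{e_main}) and a version that needs neither $k$ nor $r$ (\S\ref{s_seq}). The rate improves when most eigenvalues lie in an interval (\S\ref{s_real}). In \S\ref{s_comp} we compare with earlier methods and prove the lower bound. A worked example is in \S\ref{s_app}.

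\subsection*{Notation}
Throughout, $M$ and $\md$ are non-singular. Typically $\md$ is the block diagonal of $M$, but any splitting is allowed. The eigenvalues of $A$ are ordered so that $|\lambda_1|\geq\cdots\geq|\lambda_n|$, and $\lambda_j\equiv 0$ for $j>n$. We set
$$\kappa(x)\equiv\prod_{j=1}^k\frac{x+|\lambda_j|}{|1+\lambda_j|}.$$
The Taylor polynomial of degree $m$ of $F$ at $0$ is $[F]_m$, with $[F]_{-1}\equiv0$, and the remainder is $R_mF\equiv F-[F]_m$. The circle $|z|=1/\tau$ is $\Gamma_\tau$, and $\|F\|_\tau$ is the root mean square of $F$ on $\Gamma_\tau$. If $F=\sum_p F_pz^p$ on $\Gamma_\tau$ then $\|F\|_\tau^2=\sum_p|F_p|^2\tau^{-2p}$.

\section{Deflated Determinant Approximations}\label{s_main}
We define the approximations and bound their relative errors. Let $k\geq 0$ and $m\geq\max\{2k,1\}$, and set
$$f(z)\equiv\det(I+zA)=\prod_{j=1}^n(1+\lambda_jz),\qquad
g(z)\equiv\frac{f'(z)}{f(z)}.$$
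Then $\det(M)=\det(\md)f(1)$, and $g(z)=\sum_{p\geq1}(-1)^{p-1}t_pz^{p-1}$ near $0$.

\subsection{Approximations from a Single Threshold}\label{s_single}
We separate the eigenvalues of magnitude above a threshold $\tau$ from the others, without computing them.

Choose any polynomial $q\neq0$ of degree at most $k$ for which the coefficients of $z^{m-k},\ldots,z^{m-1}$ in $qg$ vanish. It exists, since these are $k$ homogeneous linear equations in $k+1$ unknowns. Set
$$v\equiv[qg]_{m-k-1},\qquad \hat g\equiv v/q.$$
Then $qg-v=O(z^m)$, so $\hat g$ is a Pad\'e approximation of $g$.

For $0<\tau<1$, subtract from $\hat g$ the principal parts at all of its poles in $|z|\leq1/\tau$, and call the result $g_\tau$. Define
\begin{equation}\label{e_D}
h_\tau(z)\equiv\int_0^zg_\tau(x)\,dx,\qquad
D(\tau)\equiv e^{h_\tau(1)}\,\bigl[fe^{-h_\tau}\bigr]_m(1).
\end{equation}
The function $h_\tau$ is analytic on the closed disk $|z|\leq 1/\tau$. If $s_i$ is the coefficient of $z^{i-1}$ in $g-g_\tau$, then the last factor in (\ref{e_D}) equals $d_0+\cdots+d_m$, where
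$$d_0=1,\qquad p\,d_p=\sum_{i=1}^ps_i\,d_{p-i}.$$
Hence $D(\tau)$ is computed from $t_1,\ldots,t_m$ by operations whose size does not depend on $n$. Splitting a logarithmic derivative along a circle is an idea from root finding \cite{DL}.

For the analysis, let
$$w(z)\equiv\prod_{j=1}^k(1+\lambda_jz),\qquad Q\equiv qw,\qquad
\varepsilon_\tau\equiv\|z(g-\hat g)\|_\tau.$$
The first lemma shows that $\hat g$ has to be accurate only on the circle $\Gamma_\tau$.

\begin{lemma}\label{l_single}
If $|\lambda_{k+1}|<\tau<1$ and $Q$ has no zero on $\Gamma_\tau$ then
$$\frac{|f(1)-D(\tau)|}{|f(1)|}\leq
\frac{k+1}{m+1}\;\frac{\tau^{m+1-k}\,\kappa(\tau)}{\sqrt{1-\tau^2}}\;
\varepsilon_\tau\,e^{3\varepsilon_\tau}.$$
\end{lemma}

\begin{proof}
No eigenvalue has magnitude $\tau$. Therefore $f=w_\tau e^H$, where $w_\tau\equiv\prod_{|\lambda_j|>\tau}(1+\lambda_jz)$ has degree at most $k$, and $H$ is analytic on $|z|\leq1/\tau$ with $H(0)=0$. With $u\equiv H-h_\tau$ we have
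$$g-\hat g=u'+\left\{\frac{w_\tau'}{w_\tau}-(\hat g-g_\tau)\right\}.$$
The function in braces is rational, has all its poles inside $\Gamma_\tau$, and vanishes at infinity. Its Laurent series on $\Gamma_\tau$ thus contains only negative powers, while that of $u'$ contains none. Hence $\|zu'\|_\tau\leq\varepsilon_\tau$. From $u(0)=0$, the Cauchy-Schwarz inequality and $\sum_{p\geq1}p^{-2}=\pi^2/6$ we get
$$\|u\|_\tau\leq\varepsilon_\tau,\qquad
\max_{|z|\leq1/\tau}|u(z)|\leq U\equiv\frac{\pi}{\sqrt6}\,\varepsilon_\tau.$$

Now $fe^{-h_\tau}=w_\tau e^u=w_\tau+G$, where $G\equiv w_\tau(e^u-1)$. Since $R_mw_\tau=0$,
\begin{equation}\label{e_exact}
\frac{f(1)-D(\tau)}{f(1)}=\frac{(R_mG)(1)}{w_\tau(1)\,e^{u(1)}}.
\end{equation}
Let $\Pi\equiv\prod_{|\lambda_j|>\tau}(1+|\lambda_j|/\tau)$. On $\Gamma_\tau$ we have $|w_\tau|\leq\Pi$, $|zw_\tau'|\leq k\Pi$, and $|e^u-1|\leq|u|e^U$. Consequently
$$\|zG'\|_\tau=\|zw_\tau'(e^u-1)+w_\tau e^u\,zu'\|_\tau\leq(k+1)\,\Pi\,\varepsilon_\tau e^U.$$
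A second application of the Cauchy-Schwarz inequality gives
$$|(R_mG)(1)|\leq\|zG'\|_\tau\Bigl(\sum_{p>m}\frac{\tau^{2p}}{p^2}\Bigr)^{1/2}
\leq\frac{\tau^{m+1}\,\|zG'\|_\tau}{(m+1)\sqrt{1-\tau^2}}.$$
Every quotient $(1+|\lambda_j|/\tau)/|1+\lambda_j|$ is at least one, so $\Pi/|w_\tau(1)|\leq\tau^{-k}\kappa(\tau)$. Insert these bounds into (\ref{e_exact}), and use $|e^{-u(1)}|\leq e^U$ and $2U\leq3\varepsilon_\tau$.
\end{proof}

The second lemma bounds $\varepsilon_\tau$ in terms of the small eigenvalues. Its proof is the classical argument for the convergence of Pad\'e approximations to meromorphic functions \cite{Nut}, \cite[Chapter 6]{BGM}.

\begin{lemma}\label{l_pade}
Under the assumptions of Lemma \ref{l_single},
$$\varepsilon_\tau\leq\frac{\max_{\Gamma_\tau}|Q|}{\min_{\Gamma_\tau}|Q|}\;
\frac{1}{\sqrt{1-|\lambda_{k+1}|^2/\tau^2}}\;
\sum_{j>k}\left(\frac{|\lambda_j|}{\tau}\right)^{m+1-2k}.$$
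\end{lemma}

\begin{proof}
Write $g=w'/w+b$, where $b\equiv\sum_{j>k}\lambda_j/(1+\lambda_jz)$ is analytic on $|z|\leq1/\tau$. Then
$$Q(g-\hat g)=w\,(qg-v)=(qw'-wv)+Qb.$$
The middle expression is $O(z^m)$, and the polynomials $qw'-wv$ and $Q\,[b]_{m-2k-1}$ have degree at most $m-1$. Therefore
$$Q(g-\hat g)=R_{m-1}\left(Q\,R_{m-2k-1}b\right).$$
Deleting Taylor coefficients does not increase the norm, so
\begin{equation}\label{e_tail}
\varepsilon_\tau\,\min_{\Gamma_\tau}|Q|\leq\|z\,R_{m-2k-1}b\|_\tau\,\max_{\Gamma_\tau}|Q|.
\end{equation}
Finally, $z\,R_{m-2k-1}b=-\sum_{j>k}\sum_{p\geq m+1-2k}(-\lambda_jz)^p$, and the inner sum has norm $(|\lambda_j|/\tau)^{m+1-2k}/\sqrt{1-|\lambda_j|^2/\tau^2}$.
\end{proof}

The bound deteriorates when $\Gamma_\tau$ passes close to a zero of $Q$. We cannot simply choose $\tau$ to avoid these zeros, because those of $w$ are unknown.

\subsection{A Sequence of Deflated Approximations}\label{s_seq}
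We remove the dependence on $Q$ by trying several thresholds and taking a median. That most members of a family of curves avoid a few unknown zeros is also the basis of \cite{EM}.

Fix $0<\alpha<\beta<1$, and define $4k+1$ thresholds
$$\tau_0\equiv\alpha,\qquad \tau_i\equiv\alpha+\frac{i}{4k}(\beta-\alpha),\quad 1\leq i\leq4k.$$
The \textit{deflated determinant approximation} is
$$\Delta_{m,k}\equiv\det(\md)\;\mathrm{median}\{D(\tau_0),\ldots,D(\tau_{4k})\},$$
where the median is taken separately for real and imaginary parts. For $k=0$ we have $h_\tau=[\ln f]_m$ and $[fe^{-h_\tau}]_m=1$. Hence $\Delta_{m,0}$ is the approximation $\Delta_m$ of Ipsen and Lee.

The next lemma, a discrete form of the Remez inequality, shows that a majority of the thresholds is good.

\begin{lemma}\label{l_most}
Let $\gamma\equiv8e\beta/(\beta-\alpha)$. For at least $2k+1$ of the thresholds $\tau=\tau_i$, the polynomial $Q$ has no zero on $\Gamma_\tau$ and $\max_{\Gamma_\tau}|Q|\leq\gamma^{2k}\min_{\Gamma_\tau}|Q|$.
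\end{lemma}

\begin{proof}
For $k=0$ the polynomial $Q$ is constant, so let $K\equiv2k>0$. Up to a constant and a power of $z$ we have $Q=\prod_j(1+\xi_jz)$, with at most $K$ factors. Set $P(x)\equiv\prod_j(x-|\xi_j|)$, so that $P(-\beta)\neq0$. If $0<\tau\leq\beta$ and $P(\tau)\neq0$, then $Q$ has no zero on $\Gamma_\tau$ and
$$\frac{\max_{\Gamma_\tau}|Q|}{\min_{\Gamma_\tau}|Q|}\leq
\prod_j\frac{\tau+|\xi_j|}{\bigl|\tau-|\xi_j|\bigr|}\leq\frac{|P(-\beta)|}{|P(\tau)|}.$$
It suffices to show that at most $K$ thresholds satisfy $|P(\tau)|<\gamma^{-K}|P(-\beta)|$.

Suppose that $x_0<\cdots<x_K$ do. Then $|x_i-x_j|\geq|i-j|\,d$, where $d\equiv(\beta-\alpha)/(2K)$. Lagrange interpolation of $P$ at these points, evaluated at $-\beta$, gives
$$\gamma^K<\sum_{i=0}^K\prod_{j\neq i}\frac{\beta+x_j}{|x_i-x_j|}
\leq\sum_{i=0}^K\frac{(2\beta/d)^K}{i!\,(K-i)!}
=\frac{(4\beta/d)^K}{K!}\leq\left(\frac{4e\beta}{Kd}\right)^K=\gamma^K,$$
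a contradiction.
\end{proof}

\begin{theorem}\label{t_main}
Let $M=\md+\moff$ be a complex matrix, with $M$ and $\md$ non-singular. Let $k\geq0$, $m\geq\max\{2k,1\}$ and $|\lambda_{k+1}|<\alpha<\beta<1$. Define
$$\gamma\equiv\frac{8e\beta}{\beta-\alpha},\qquad
S\equiv\frac{\gamma^{2k}}{\sqrt{1-|\lambda_{k+1}|^2/\alpha^2}}\sum_{j>k}|\lambda_j|^{m+1-2k},\qquad
\eta\equiv\frac{S}{\alpha^{m+1-2k}}.$$
Then
$$\frac{|\det(M)-\Delta_{m,k}|}{|\det(M)|}\leq
\sqrt2\;\frac{k+1}{m+1}\;\frac{\beta^k\,\kappa(\beta)}{\sqrt{1-\beta^2}}\;S\,e^{3\eta}.$$
\end{theorem}

\begin{proof}
Denote the claimed bound by $\sqrt2E$, and let $\tau$ be one of the thresholds provided by Lemma \ref{l_most}. Lemma \ref{l_pade} implies $\varepsilon_\tau\leq S\tau^{-(m+1-2k)}\leq\eta$. Therefore
$$\tau^{m+1-k}\kappa(\tau)\,\varepsilon_\tau\leq\tau^k\kappa(\tau)\,S\leq\beta^k\kappa(\beta)\,S,$$
and Lemma \ref{l_single} gives $|f(1)-D(\tau)|\leq E|f(1)|$. This holds for more than half of the thresholds. Hence the real and imaginary parts of the median each differ from those of $f(1)$ by at most $E|f(1)|$.
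\end{proof}

The $k$ largest eigenvalues enter Theorem \ref{t_main} only through $\kappa(\beta)$, which can be large only if they are close to $-1$ or numerous. If $|1+\lambda_j|\geq d$ for $j\leq k$ then $\kappa(\beta)\leq\kappa(1)\leq(1+2/d)^k$, however large these eigenvalues are. No gaps between eigenvalues are needed, and eigenvectors play no role.

Ipsen and Lee observed that the factor $n$ in (\ref{e_il}) is pessimistic. In Theorem \ref{t_main} its place is taken by a sum over the small eigenvalues alone. In particular, $\Delta_{m,k}$ is exact if $A$ has at most $k$ non-zero eigenvalues. As for the logarithm, a relative error $\epsilon<1$ implies $|\ln(\Delta_{m,k}/\det(M))|\leq-\ln(1-\epsilon)$.

If a bound for $|\lambda_{k+1}|$ is available, the thresholds can be adapted to it.

\begin{corollary}\label{c_r}
Let $|\lambda_{k+1}|\leq r$ with $0<r<1$, and choose $\alpha=3r/(2+r)$ and $\beta=3r/(1+2r)$. If
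$$m\geq2k+\frac{3\ln(nc^{2k+1})}{1-r},\qquad\mathrm{where}\quad c\equiv\frac{200}{1-r},$$
then
$$\frac{|\det(M)-\Delta_{m,k}|}{|\det(M)|}\leq c^{2k+1}\,\frac{n}{m+1}\,r^{m+1-k}\,\kappa(r).$$
\end{corollary}

\begin{proof}
We have $r<\alpha<\beta<1$ and
$$1-\frac{r^2}{\alpha^2}\geq\frac59(1-r),\qquad 1-\beta^2\geq\frac23(1-r),\qquad
\gamma=\frac{8e(2+r)}{1-r}\leq c,\qquad \frac{\gamma\beta}{r}\leq\frac{48e}{1-r}\leq\frac{c}{\sqrt2}.$$
Since $r/\alpha=1-(1-r)/3$, it follows that $\eta\leq nc^{2k+1}e^{-(1-r)(m+1-2k)/3}\leq1$. From $\kappa(\beta)\leq(\beta/r)^k\kappa(r)$ and $k+1\leq2^k$ we get
$$(k+1)\,\gamma^{2k}\beta^k\kappa(\beta)\leq(\sqrt2\,\gamma\beta/r)^{2k}\,r^k\kappa(r)\leq c^{2k}\,r^k\kappa(r).$$
The sum in $S$ is at most $nr^{m+1-2k}$. The factors $\sqrt2$ and $e^{3\eta}$ and the two square roots together contribute at most $\sqrt{27/5}\;e^3/(1-r)\leq c$.
\end{proof}

For fixed $r$, and eigenvalues at a fixed distance from $-1$, Corollary \ref{c_r} shows that $O(k+\ln(n/\epsilon))$ traces give a relative error $\epsilon\leq 1/2$.

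The expansion (\ref{e_il}) can be formed without any knowledge of the spectrum. The same is possible here, with an arbitrarily small loss in the rate.

\begin{corollary}\label{c_free}
For $m\geq5$ let $\Delta_m^\star\equiv\Delta_{m,K}$, where $K=\lfloor m/(\ln m)^2\rfloor$, $\alpha=1-2/m$ and $\beta=1-1/m$. For every $k\geq0$ and $0<r<s<1$ there is a number $m_0$, depending only on $k$, $r$ and $s$, with the following property. If $|\lambda_{k+1}|\leq r$, $m\geq m_0$ and $ns^m\leq1$, then
$$\frac{|\det(M)-\Delta_m^\star|}{|\det(M)|}\leq n\,s^m\prod_{j=1}^k\frac{1+|\lambda_j|}{|1+\lambda_j|}.$$
\end{corollary}

\begin{proof}
For large $m$ we have $K\geq k$ and $\alpha\geq s$, so Theorem \ref{t_main} applies with $K$ in place of $k$. The indices $k<j\leq K$ contribute at most $(2/(1-r))^K$ to $\kappa(\beta)$. This number, as well as $\gamma^{2K}\leq(8em)^{2K}$, $r^{1-2K}$, $\alpha^{-(m+1)}$ and the reciprocals of the two square roots, is at most $e^{o(m)}$, uniformly in $A$ and $n$. Hence $\eta\leq nr^me^{o(m)}$, and the error is at most $nr^me^{o(m)}e^{3\eta}$ times the product in the statement. For large $m$, $e^3r^me^{o(m)}\leq s^m$, which gives $\eta\leq1$ and the bound.
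\end{proof}

\paragraph{Inexact Traces}
Suppose that $t_p+\zeta_p$ is used in place of $t_p$. This amounts to replacing $f$ by $fe^Z$, where $Z(z)\equiv\sum_{p=1}^m(-1)^{p-1}\zeta_pz^p/p$. The zeros are unchanged, so the proofs of Lemmas \ref{l_single} and \ref{l_most} and of (\ref{e_tail}) still apply, with $b+Z'$ in place of $b$. The norm on the right of (\ref{e_tail}) grows by at most $\sqrt{2k}\,\tau^{-m}\max_p|\zeta_p|$. Therefore Theorem \ref{t_main} remains true with $\det(M)$ replaced by $\det(M)e^{Z(1)}$, and $S$ by
$$S+\sqrt{2k}\,\gamma^{2k}\alpha^{1-2k}\max_p|\zeta_p|.$$
This bound, too, is independent of the gaps between eigenvalues.

\subsection{Eigenvalues in an Interval}\label{s_real}
If all but $k$ eigenvalues of $\md^{-1}M=I+A$ lie in a known positive interval, we obtain the rate of a Chebyshev expansion on that interval. The $k$ exceptions may be negative or complex.

\begin{theorem}\label{t_real}
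Suppose that at most $k$ eigenvalues of $I+A$ lie outside $[a,b]$, where $0<a<b$. Define
$$r\equiv\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\quad
\sigma\equiv\frac{(\sqrt a+\sqrt b)^2}{4},\quad
X\equiv\frac{I+A}{\sigma}-(1+r^2)I,\quad
B\equiv\begin{pmatrix}X&-r^2I\cr I&0\end{pmatrix}.$$
Then $\det(M)=\sigma^n\det(\md)\det(I+B)$, at most $k$ eigenvalues of $B$ exceed $r$ in magnitude, and $\trace(B^p)$ is a linear combination of $n,t_1,\ldots,t_p$ with coefficients depending only on $a$, $b$ and $p$. Hence Corollary \ref{c_r} yields an approximation of $\det(M)$ from $t_1,\ldots,t_m$, with this $r$, with $2n$ in place of $n$, and with $\kappa(r)$ formed from the eigenvalues of $B$.
\end{theorem}

\begin{proof}
Each eigenvalue $\xi$ of $X$ gives two eigenvalues of $B$, the roots $\mu_1,\mu_2$ of $\mu^2-\xi\mu+r^2$. The determinant identity follows from $(1+\mu_1)(1+\mu_2)=1+\xi+r^2$. The interval $[a,b]$ corresponds to $-2r\leq\xi\leq2r$, where $|\mu_1|=|\mu_2|=r$. For any other $\xi$ at most one root exceeds $r$ in magnitude, because $\mu_1\mu_2=r^2$. Finally, $\mu_1^p+\mu_2^p$ is a polynomial of degree $p$ in $\xi$.
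\end{proof}

\section{Comparison with Other Approximations from Traces}\label{s_comp}
We first compare Corollary \ref{c_r} with earlier methods, and then with every method that sees only $t_1,\ldots,t_m$. The comparison concerns the number of traces. If the outlying eigenvalues can be computed by other means, they can also be deflated explicitly.

\paragraph{Linear Approximations}
Taylor and Chebyshev expansions approximate $\ln(\det(I+A))$ by $c_0+\sum_{p=1}^mc_pt_p$, with coefficients fixed in advance. If $A$ has a single non-zero eigenvalue $\lambda$, the error is $\ln(1+\lambda)$ minus a polynomial of degree $m$. By Cauchy's estimate for the coefficient of $\lambda^{m+1}$, its magnitude is at least $\rho^{m+1}/(m+1)$ somewhere on $|\lambda|=\rho<1$. Thus no choice of coefficients improves the rate in (\ref{e_il}) when the position of the outlier is unknown. For these matrices $\Delta_{2,1}$ is exact.

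\paragraph{Plemelj-Smithies Series}
The classical series for the regularized determinant of order $s$ leads to (\ref{e_D}) with $[\ln f]_{s-1}$ in place of $h_\tau$. It converges for every $A$, but the standard bounds for its terms decay only after $m$ exceeds a multiple of a quantity that is at least $\sum_j|\lambda_j|^s$ \cite{Sim}. If one eigenvalue has magnitude $2$ and the others have magnitude $1/2$, this sum is at least $2\sqrt{n-1}$ for every $s$. Corollary \ref{c_r} needs $O(\ln n)$ traces for a fixed accuracy.

\paragraph{Analytic Continuation}
Barvinok's method \cite[\S2.2]{Bar} needs a known zero-free region that connects $0$ to $1$. Eldar and Mehraban \cite{EM} allow a few zeros at unknown locations and continue $\ln f$ along a curve that avoids them. The number of Taylor coefficients in their bounds grows at least exponentially with the number of zeros, and they ask for a more economical use of the coefficients \cite[\S1.6.2]{EM}. Every polynomial with $f(0)=1$ has the form $\det(I+zA)$. Hence, for fixed $r$ and zeros at a fixed distance from $1$, Corollary \ref{c_r} gives a count that is linear in the number of zeros in $|z|<1/r$.

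\paragraph{Pad\'e Approximations}
The theorem of de Montessus and its refinements \cite{BGM,Sid} give the rate $|\lambda_{k+1}|$ for $\hat g(1)$, as $m\rightarrow\infty$ for a fixed function $g$ with exactly $k$ poles in $|z|<1/|\lambda_{k+1}|$. Their constants depend on $g$. Theorem \ref{t_main} holds for each $m\geq\max\{2k,1\}$ with explicit constants. It also recovers $f(1)$, including its phase, when poles of $g$ lie between $0$ and $1$.

\paragraph{A Lower Bound}
The next theorem exhibits two matrices that cannot be distinguished by their first $m$ traces.

\begin{theorem}\label{t_lower}
Fix $k\geq1$, $0<r<1$, $\delta>0$, and numbers $\mu_1,\ldots,\mu_k\neq-1$ with $|\mu_j|>r$. There are $m_0$ and $\theta>1$, depending on these data, such that for $m\geq m_0$ and $m+k<n\leq\theta^m$ there exist matrices $A$ and $\tilde A$ of order $n$ with the following properties.
\begin{enumerate}
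\item Each has exactly $k$ eigenvalues of magnitude greater than $r$. For $A$ they are the $\mu_j$, and for $\tilde A$ they are within $\delta$ of the $\mu_j$.
\item $\trace(A^p)=\trace(\tilde A^p)$ for $1\leq p\leq m$.
\item $|\det(I+\tilde A)|\geq(1+x)\,|\det(I+A)|$, where
$$x\equiv\frac14\left\lfloor\frac{n-k}{m+1}\right\rfloor r^{m+1-k}\prod_{j=1}^k\frac{|r^2+\mu_j|}{|1+\mu_j|}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
We describe one perturbation step and then repeat it. For a polynomial $u(z)=\prod_{j=1}^k(1+\nu_jz)$ with $|\nu_j|>r$ and $u(1)\neq0$, set
$$u^\#(z)\equiv\prod_{j=1}^k(rz+\bar\nu_j/r),\qquad
L(u)\equiv\left|\frac{u^\#(1)}{u(1)}\right|=r^{-k}\prod_{j=1}^k\frac{|r^2+\nu_j|}{|1+\nu_j|}>0.$$
Let $\tilde u\equiv u+\omega(rz)^{m+1}u^\#$, where $|\omega|=1/2$ and the phase of $\omega$ is chosen so that
$$\tilde u(1)/u(1)=1+\tfrac12r^{m+1}L(u).$$
Since $|u^\#|=|u|$ on $\Gamma_r$, Rouch\'e's theorem shows that $\tilde u$ has exactly $k$ zeros inside $\Gamma_r$, and none on it. Thus $\tilde u=u_+y$, where $u_+$ has the same form as $u$, and $y$ has degree $m+1$, no zeros in $|z|\leq1/r$, and $y(0)=1$.

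Start with $u_0\equiv\prod_j(1+\mu_jz)$, and carry out $N\equiv\lfloor(n-k)/(m+1)\rfloor$ steps $\tilde u_i=u_{i+1}y_{i+1}$. The polynomial $\tilde f\equiv u_Ny_1\cdots y_N$ has degree at most $n$, and
\begin{equation}\label{e_steps}
\tilde f=u_0+O(z^{m+1}),\qquad
\frac{\tilde f(1)}{u_0(1)}=\prod_{i=0}^{N-1}\left(1+\tfrac12r^{m+1}L(u_i)\right).
\end{equation}
Let $A$ and $\tilde A$ be diagonal of order $n$, with $\det(I+zA)=u_0(z)$ and $\det(I+z\tilde A)=\tilde f(z)$. Their first $m$ traces agree by (\ref{e_steps}).

It remains to show that all $u_i$ are close to $u_0$. Fix $\sigma$ with $\max_j1/|\mu_j|<\sigma<1/r$. Let $P(u)$ be the vector of the first $k$ power sums of the zeros of $u$. By Newton's identities the zeros depend continuously on $P(u)$. Hence there are $d>0$ and $C$, independent of $m$, such that $\|P(u)-P(u_0)\|_\infty\leq d$ implies the following: the $\nu_j$, suitably ordered, are within $\delta$ of the $\mu_j$; $L(u)\geq L(u_0)/2$; all zeros of $u$ lie in $|z|<\sigma$; and $|u^\#/u|\leq C$ on $|z|=\sigma$.

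For such $u$ write $\tilde u=u(1+\phi)$. On $|z|=\sigma$ we have $|\phi|\leq C(r\sigma)^{m+1}\leq1/2$ for large $m$. By Rouch\'e's theorem $\tilde u$ has $k$ zeros in $|z|<\sigma$, and these must be the zeros of $u_+$. The residue theorem and integration by parts show that component $p$ of $P(u_+)-P(u)$ equals
$$\frac1{2\pi\imath}\oint_{|z|=\sigma}\frac{z^p\phi'}{1+\phi}\,dz=
-\frac p{2\pi\imath}\oint_{|z|=\sigma}z^{p-1}\ln(1+\phi)\,dz,$$
which has magnitude at most $2p\sigma^pC(r\sigma)^{m+1}$. So one step moves $P(u)$ by at most $C'(r\sigma)^m$, with $C'$ independent of $m$.

Choose $\theta\equiv(r\sigma)^{-1/2}$. Then $NC'(r\sigma)^m\leq C'\theta^{-m}\leq d$ for large $m$, and by induction $\|P(u_i)-P(u_0)\|_\infty\leq d$ for all $i\leq N$. This proves the first property. The third follows from (\ref{e_steps}) and $L(u_i)\geq L(u_0)/2$.
\end{proof}

A method that sees only the first $m$ traces returns the same value for $A$ and $\tilde A$. For one of them its relative error is at least $x/(2+x)\geq\min\{x,1\}/3$. If $k\leq m+1$ then $\lfloor(n-k)/(m+1)\rfloor\geq n/(3(m+1))$. Moreover $|r^2+\mu_j|\geq(1-r)(r+|\mu_j|)/2$. With $\kappa(r)$ formed from the $\mu_j$, this gives
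$$x\geq\frac1{12}\left(\frac{1-r}{2}\right)^k\frac{n}{m+1}\,r^{m+1-k}\,\kappa(r).$$
For small $\delta$, the values of $\kappa(r)$ for $A$ and $\tilde A$ differ by at most a factor of two. Hence, in the range of Theorem \ref{t_lower} and where it is below one, the bound in Corollary \ref{c_r} is best possible up to a factor that depends only on $k$ and $r$. We do not claim that the constant $c^{2k+1}$ is optimal.

Each outlier thus costs one power of $r$ in the final error, but two powers in the quantity $\eta$, which determines when convergence sets in. The following example shows that the exponent $m+1-2k$ in Theorem \ref{t_main} cannot be increased in general.

\begin{example}
Let $k\geq1$, and let $P(z)/P(-z)$ with $P(0)=1$ be the Pad\'e approximation of $e^z$ of degree $k$, so that $P(z)=P(-z)e^z+O(z^{2k+1})$. The numbers $P(1)$ and $P(-1)$ are rational and non-zero. The polynomial $E\equiv[e^z]_{2k}$ has no zeros in $|z|<1$, by the Enestr\"om-Kakeya theorem. Choose $A$ and $\tilde A$ of order $k+2kN$ with
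$$\det(I+zA)=P(z),\qquad\det(I+z\tilde A)=P(-z)\,E(z/N)^N.$$
Their first $2k$ traces agree. For large $N$, each matrix has $k$ fixed outliers, and $2kN$ eigenvalues of magnitude at most $1/N$. So $\sum_{j>k}|\lambda_j|^s\rightarrow0$ as $N\rightarrow\infty$, for every $s>1$. But the ratio of the determinants tends to $eP(-1)/P(1)$, which differs from $1$ because $e$ is irrational.

Therefore, for $m=2k$, no method satisfies Theorem \ref{t_main} with an exponent larger than $m+1-2k=1$. With one more trace, Theorem \ref{t_main} gives an error $O(1/N)$ for both matrices.
\end{example}

\section{Application to an Indefinite Matrix}\label{s_app}
We illustrate the approximation on a matrix for which (\ref{e_il}) does not apply, and where all quantities have a closed form.

Let $M$ have order $n\geq10$, unit diagonal, and all off-diagonal elements equal to $-a$, where $a\equiv2/(n-1)$. With $\md=I$, the matrix $A$ has the eigenvalue $-2$, and $n-1$ eigenvalues equal to $a$. Thus $\rho=2$ and $\det(M)=-(1+a)^{n-1}$. The approximations $\Delta_m$ all have the wrong sign, and they tend to zero.

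Choose $k=1$, $\alpha=1/4$ and $\beta=1/2$. Since $\sum_{j>1}|\lambda_j|^{m-1}=2a^{m-2}$, Theorem \ref{t_main} implies that $\Delta_{m,1}$ has a relative error $O(n^{2-m})$ for fixed $m\geq3$.

For $m=3$ the traces are $t_1=0$, $t_2=4+2a$ and $t_3=-8+2a^2$, and
$$\hat g(z)=\frac{-t_2z}{1-(2-a)z}.$$
The pole lies inside all five circles. Hence $g_\tau$ is the constant $y\equiv t_2/(2-a)$ for every threshold, and
$$\Delta_{3,1}=e^y\left(1-y+\frac{y^2-t_2}{2}-\frac{y^3}{6}+\frac{yt_2}{2}+\frac{t_3}{3}\right).$$
For $n=101$,
$$\det(M)\approx-7.245,\qquad\Delta_{3,1}\approx-7.227,\qquad\Delta_3\approx0.009.$$
From the same three traces, the deflated approximation recovers the sign and has a relative error of about $2.4\cdot10^{-3}$. This is far below the bound in Theorem \ref{t_main}, whose factor $\gamma^{2k}$ allows for zeros of $Q$ close to the circles.

\end{document}
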